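# Cross-Dock Trailer Scheduling with Few Workforce Constraints: The Limits of Partial Time-Expanded Networks

Claude

*Autonomous unpublished manuscript*

Dynamic discretization discovery (DDD) bounds the delay at a cross-dock by checking capacity at selected time points. This paper asks whether other workforce constraints can reach the same accuracy with fewer rows. Let $T$ be the horizon, $p$ the shortest unloading time, and $\delta\le p$ the error tolerated per trailer. A uniform grid achieves this accuracy with $O(T^2/(p\delta))$ time points.

For teams of one, two or three workers, we prove that this order is optimal in the worst case. The lower bound applies to all linear inequalities valid for the binary solutions of the workforce constraints, even if they are chosen for the instance.

For a single team size and door-independent unloading times, partial networks can still need $\Omega(T^2/(p\delta))$ time points. We show that $O((T/\delta)\log^3(2nT/\delta))$ explicit inequalities suffice in this case, where $n$ is the number of trailers. This is optimal up to the logarithmic factor.

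*Key words:* cross-docking, trailer scheduling, dynamic discretization discovery, constraint aggregation, lower bounds

## 1. Introduction

A cross-dock unloads inbound trailers at a limited number of doors with a shared pool of workers. Ojha and Erera (n.d.) model the choice of door, team size and start time as a time-indexed integer program, XDTS-W. Their DDD algorithm solves relaxations on partial time-expanded networks and adds time points until the lower bound meets the upper bound. On their hardest instances, the lower bound rises slowly.

One weakness of a partial network is that its errors accumulate. If time points are $h$ apart, a team can gain almost $h$ whenever it moves to a new trailer, and it can move about $T/p$ times. Accuracy $\delta$ therefore calls for $T/p$ times more points than the natural count $T/\delta$.

One might hope to remove this factor with better time points, with constraints on total work in an interval, or with cutting planes. We show that the answer depends on whether teams of different sizes share the workforce. Our contributions are the following.

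1. With team sizes $\{1,2,3\}$, eight doors and sixteen workers, we construct instances in which every schedule has a trailer more than $\delta$ late. Proving any positive delay takes $\Omega(T^2/(p\delta))$ inequalities valid for the workforce constraints. A uniform grid matches this order.
2. On some of these instances, every refinement rule that starts from the arrival times and adds $O(n)$ time points per iteration needs $\Omega(T/\log^2T)$ iterations.
3. With one team size and door-independent unloading times, we construct inequalities on the moments of idle capacity that replace the factor $T/p$ by a polylogarithmic one. No choice of time points achieves this in the worst case.
4. In the same setting, we show that $\Omega(T/\delta)$ inequalities can be necessary, and that the construction fails if only total work and bucket boundaries are checked.

Section 2 reviews related work, and Section 3 defines the relaxations. Sections 4 and 5 treat mixed and equal team sizes. Section 6 concludes. Proofs are in the appendix.

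## 2. Literature Review

**Cross-dock Trailer Scheduling.** Tadumadze et al. (2019) schedule trailers and workers jointly with door-independent unloading times. Ojha and Erera allow door-dependent times. They prove that their partial network yields a relaxation, and that DDD needs at most $T+1-\Phi$ iterations, where $\Phi$ is the number of distinct arrival times.

**Dynamic Discretization Discovery.** DDD is due to Boland et al. (2017), and Hewitt (2019) strengthens it with valid inequalities. For service network design, Wüllner and Helber (2026) and Helber, Bachtler, and Wüllner (2026) seek a smallest discretization that removes observed conflicts, a problem that is NP-hard. They optimize within a family of discretizations, whereas we compare discretizations with general inequalities.

**Aggregated Capacity Constraints.** Riedler et al. (2017) use time buckets to relax a resource-constrained scheduling problem. Morin et al. (2022) study resource constraints averaged over periods, and Sidorov (2026) derives new cumulative constraints from valid inequalities. We know of no earlier bound like ours on the number of such constraints needed for a given accuracy. Nor do we know an earlier use of higher moments to stop scheduling errors from accumulating.

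**Proof Techniques.** Our lower bounds build on the hiding sets of Kaibel and Weltge (2015). One example uses the chip game of Anderson et al. (1989).

The upper bound keeps a Gaussian law invariant, an idea used in discrepancy theory by Liu, Sah, and Sawhney (2022). It compares permutation mixtures, whose statistical distances Han and Niles-Weed (2024) bound through permanents. We need a coordinatewise coupling instead, and obtain it from a theorem of Barvinok (2017) and heat-flow transport in the style of Kim and Milman (2012). The last rounding step follows Beck and Fiala (1981).

## 3. Trailer Scheduling and Its Relaxations

### 3.1. Problem Description

There are $n$ trailers, a set $U$ of unloading doors, $Q$ workers and a set $M$ of team sizes. Trailer $i$ arrives at time $r_i$. Unloading it at door $u$ with $m$ workers takes time $\rho_u^{im}=\lfloor\rho_u^{i1}/m^{1/\kappa}\rceil$ and cannot be interrupted.

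Each loading door $\ell\in L$ has a deadline $d_\ell$ for the trailers that carry its freight. All times are integers, and $p\ge1$ is the smallest unloading time. The horizon $T$ is long enough to contain an optimal schedule.

### 3.2. A Mixed-Integer Programming Formulation

For integers $r_i\le t\le T-\rho_u^{im}$, the binary variable $x_{ut}^{im}$ selects the unloading interval $[t,t+\rho_u^{im})$. The *load* $f_x(t)$ is the total team size of the selected intervals that contain $t$. XDTS-W minimizes $\sum_\ell z_\ell$ over $z\ge0$ and binary $x$, subject to

$$\sum_{m,u,t}x_{ut}^{im}=1\quad\text{for every trailer }i,\tag{1a}$$

$$\sum_{m,u,t}(t+\rho_u^{im})x_{ut}^{im}\le d_\ell+z_\ell\quad\text{if }i\text{ carries freight for }\ell,\tag{1b}$$

$$\text{at most one selected interval at each door contains }t,\quad t=0,\dots,T-1,\tag{1c}$$

$$f_x(t)\le Q,\quad t=0,\dots,T-1.\tag{1d}$$

### 3.3. Relaxations with Few Workforce Constraints

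A *plan* is a binary vector satisfying (1a) and (1c). A *workforce cut* is a linear inequality satisfied by every binary vector that satisfies (1d). Examples are single rows of (1d), their nonnegative combinations, and the cover and Chvátal–Gomory cuts derived from them.

A *$K$-cut relaxation* replaces (1d) by $K$ workforce cuts. It retains integrality, all start times and all door constraints.

The cuts may depend on the instance, but their validity may not rely on (1a)–(1c). Some such restriction is needed for a lower bound, because the single inequality $\sum_\ell z_\ell\ge z^*$ is valid for the full model when $z^*$ is its optimum.

A relaxation is *$\delta$-accurate* if each of its plans becomes a feasible schedule after every trailer is delayed by an amount in $[0,\delta]$. This repair keeps the team sizes and may run past $T$. It may reassign doors only if unloading times are door-independent. The value of a $\delta$-accurate relaxation is at least $z^*-|L|\delta$.

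Repairs may use real start times, since rounding all starts down preserves feasibility. Indeed, $\lfloor s_j\rfloor<\lfloor s_i\rfloor+\rho_i$ implies $s_j<s_i+\rho_i$ for integer $\rho_i$.

Ojha and Erera's relaxation XDTS-W-LB uses one set $\mathcal T$ of time points at all doors, and $\mathcal T$ contains the arrival times. Trailers start in $\mathcal T$. They release their door and workers at the last time point not after their true completion. Lateness is computed from true completions.

**Lemma 1** *XDTS-W-LB has the same value as Model 1 with (1c) and (1d) imposed only at the times $t-1$ with $t\in\mathcal T$. In particular, it is no stronger than a $|\mathcal T|$-cut relaxation.*

The next bound is a standard time-stretching argument and serves as our benchmark.

**Proposition 1** *For $1\le\delta\le p$, imposing (1c) and (1d) at no more than $4T^2/(p\delta)$ equally spaced times suffices for $\delta$-accuracy.*

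*Proof* See Appendix 7.1 for both statements.

## 4. A Lower Bound for Mixed Team Sizes

Part (a) below uses the workforce parameters of Ojha and Erera's experiments: $M=\{1,2,3\}$, $\kappa=1.25$ and $Q=2|U|$.

**Theorem 1** *Let $g,w$ be integers with $2\le g\le w\le2^g$, and let $\delta=w^2-1$. There are two instances with door-independent unloading times and*

$$n=\Theta(w),\qquad p=\Theta(w2^g),\qquad T=\Theta(wp),\qquad\text{so that}\quad \frac{T^2}{p\delta}=\Theta(w2^g).$$

*In both, every feasible schedule has a trailer more than $\delta$ late.*

*(a) The first has $M=\{1,2,3\}$, $\kappa=1.25$, $|U|=8$ and $Q=16$. Every $K$-cut relaxation with $K<w2^g$ has value zero.*

*(b) The second has one team size. XDTS-W-LB has value zero whenever $|\mathcal T|<w2^g$.*

*Proof* See Appendix 7.2.

In part (a), a team of two falls behind while a third worker, who cannot help, is often idle. A plan can hide the delay in short overlaps between consecutive trailers. These overlaps can be placed in any of $2^g$ disjoint sets of time intervals. We show that each cut protects at most one set, and that protecting a set takes at least $w$ cuts.

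Taking $w=g$ shows that Ojha and Erera's iteration bound cannot be improved by more than a factor $O(\log^2T)$.

**Corollary 1** *There are instances with $n=\Theta(\log T)$ on which every DDD algorithm based on XDTS-W-LB that starts from the arrival times and adds $O(n)$ time points per iteration needs $\Omega(T/\log^2T)$ iterations to obtain a positive bound. The same holds for an algorithm that starts without (1d) and adds $O(n)$ workforce cuts per iteration.*

*Proof* For $w=g$ we have $n=\Theta(g)$ and $T=\Theta(g^22^g)$. By Theorem 1(a) and Lemma 1, at least $g2^g$ time points or cuts are required. □

## 5. A Smaller Relaxation for Equal Team Sizes

### 5.1. Moment Cuts

Suppose that $M=\{m\}$ and that unloading times are door-independent. There are $q=\lfloor Q/m\rfloor$ teams. We assume $q<\min\{|U|,n\}$, since otherwise every plan is feasible. Let $e(t)=q-f_x(t)/m$ be the number of idle teams, which can be negative in a plan.

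Fix a real width $0<h\le T$, and let $B=\lfloor T/h\rfloor+1$ and $H=\lceil\log_2B\rceil$. For $j=1,\dots,B$, *bucket* $j$ is the interval $[(j-1)h,jh)$. Define

$$\mu_{jk}=\int_0^1e\big((j-1+y)h\big)\,y^{k-1}\,dy .$$

The *moment cuts* are

$$e(jh^-)\ge0,\qquad \mu_{j1}\ge\mu_{j2}\ge\dots\ge\mu_{jH}\ge0,\qquad j=1,\dots,B,\tag{2}$$

where $e(jh^-)$ is a left limit. These $B(H+1)$ inequalities are linear in $x$. They are workforce cuts, because (1d) implies $e\ge0$ for binary $x$.

**Theorem 2** *With one team size and door-independent unloading times, every plan satisfying (2) can be made feasible with delays of $O(h\log^2(nB))$. Consequently, for every $1\le\delta\le T$, there is a $\delta$-accurate relaxation with*

$$O\!\left(\frac T\delta\,\log^3\frac{2nT}{\delta}\right)$$

*workforce cuts.*

*Proof* See Appendix 7.4.

The bound does not involve $p$. For example, take $w=2^g$ in Theorem 1(b). A partial network needs $w^2$ time points to prove any delay, while $O(w\log^3w)$ moment cuts do so.

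### 5.2. Constructing a Feasible Schedule

To repair a plan, we shift the trailers by Gaussian amounts and process the buckets in order. In each bucket, teams that finish at offsets $c_a$ must be matched to trailers that start at offsets $s_a$. The following lemma does this so that the outgoing shifts have exactly the same law as the incoming ones. The shifts therefore do not grow over time.

Throughout, $\|\cdot\|$ is the maximum norm.

**Lemma 2** *Let $H\ge1$ be an integer, $A\ge1$ and $\sigma=80000HA$. Suppose that $c,s\in[0,1]^\nu$ satisfy*

$$D:=\sum_a(s_a-c_a)\ge0,\qquad\Big|\sum_a(s_a^k-c_a^k)\Big|\le kD\quad(k=1,\dots,H).$$

*Then there is a joint law of two standard Gaussian vectors $\xi,\xi'\in\mathbb R^\nu$ and a permutation $\pi$ under which the gaps*

$$\big(s_{\pi(a)}+\sigma\xi'_{\pi(a)}\big)-\big(c_a+\sigma\xi_a\big),\qquad a=1,\dots,\nu,$$

*sum to $D$, and are all at least $-2^{-H}$ whenever $\|\xi\|\le A$.*

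*Proof* See Appendix 7.3.

### 5.3. Limits of the Construction

The inequality $\mu_{j1}\ge0$ is the usual bound on total work in a bucket. The next result shows that it cannot replace the higher moments, and that Theorem 2 is optimal up to its logarithmic factor.

**Proposition 2** *(a) For each $q\ge2$, there is an instance with $q$ one-worker teams and $n,B=q^{O(1)}$ that has the following property. Some plan satisfies $e(jh^-)\ge0$ and $\mu_{j1}\ge0$ for all $j$, yet every repair delays a trailer by at least $(q-1)h/8$.*

*(b) For integers $1\le\delta<p\le T/4$, there is an instance with three one-worker teams for which every $\delta$-accurate relaxation has at least $T/(2\delta+2)$ workforce cuts.*

*Proof* See Appendix 7.5.

On the instance in part (a), the full system (2) guarantees delays of $O(h\log^2q)$.

## 6. Conclusion and Future Directions

With mixed team sizes, checking the workforce on a uniform grid is worst-case optimal among workforce cuts, up to a constant. A better guarantee must use something more, such as cuts that also exploit the assignment or door constraints.

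With one team size and door-independent unloading times, moment cuts replace the factor $T/p$ by a polylogarithmic one. They reduce the number of constraints but not the number of variables. Our constants are large, and we have not tested the cuts computationally.

It remains open how many cuts are needed for one team size with door-dependent unloading times, and which logarithmic factors in Theorem 2 are necessary.

## References

Anderson R, Lovász L, Shor P, Spencer J, Tardos É, Winograd S, 1989 *Disks, balls, and walls: Analysis of a combinatorial game. American Mathematical Monthly* 96(6):481–493.

Barvinok A, 2017 *Approximating permanents and hafnians. Discrete Analysis* 2017:2. arXiv:1601.07518.

Beck J, Fiala T, 1981 *"Integer-making" theorems. Discrete Applied Mathematics* 3(1):1–8.

Boland N, Hewitt M, Marshall L, Savelsbergh M, 2017 *The continuous-time service network design problem. Operations Research* 65(5):1303–1321.

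Han Y, Niles-Weed J, 2024 *Approximate independence of permutation mixtures.* arXiv:2408.09341.

Helber A, Bachtler O, Wüllner T, 2026 *Optimal refinement in dynamic discretisation discovery for continuous-time service network design.* arXiv:2609.39269.

Hewitt M, 2019 *Enhanced dynamic discretization discovery for the continuous time load plan design problem. Transportation Science* 53(6):1731–1750.

Kaibel V, Weltge S, 2015 *Lower bounds on the sizes of integer programs without additional variables. Mathematical Programming* 154:407–425.

Kim YH, Milman E, 2012 *A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Mathematische Annalen* 354:827–862.

Liu YP, Sah A, Sawhney M, 2022 *A Gaussian fixed point random walk. Innovations in Theoretical Computer Science.*

Morin PA, Artigues C, Haït A, Kis T, Spieksma FCR, 2022 *A project scheduling problem with periodically aggregated resource-constraints. Computers & Operations Research* 141:105688.

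Ojha R, Erera A, n.d. *Cross-dock trailer scheduling with workforce constraints: A dynamic discretization discovery approach.* Manuscript, Georgia Institute of Technology.

Riedler M, Jatschka T, Maschler J, Raidl GR, 2017 *An iterative time-bucket refinement algorithm for a high resolution resource-constrained project scheduling problem.* Technical Report AC-TR-17-001, TU Wien.

Sidorov K, 2026 *On inferring cumulative constraints.* arXiv:2602.15635.

Tadumadze G, Boysen N, Emde S, Weidinger F, 2019 *Integrated truck and workforce scheduling to accelerate the unloading of trucks. European Journal of Operational Research* 278(1):343–362.

Wüllner T, Helber A, 2026 *Finding minimal discretizations in dynamic discretization discovery for continuous-time service network design.* Optimization Online.

## 7. Appendix

### 7.1. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1* Let $t<t^+$ be consecutive time points. A trailer with start $s\in\mathcal T$ and duration $\rho$ occupies node $t$ of the partial network exactly when $s<t^+\le s+\rho$. This says that its true interval contains $t^+-1$. No trailer occupies the last node. Hence XDTS-W-LB is the stated model with starts restricted to $\mathcal T$.

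This restriction does not change the value. Move any start $s$ back to the largest time point $s'\le s$. Then $s'\ge r_i$, and lateness does not increase. If $s'<t\le s'+\rho$ for some $t\in\mathcal T$, then also $s<t\le s+\rho$. So the trailer enters no new constraint. □

*Proof of Proposition 1* Let $h=\max\{1,\lfloor p\delta/(2T)\rfloor\}$, and impose the constraints at the times $jh-1$. There are at most $T/h\le4T^2/(p\delta)$ such times. If $h=1$, the model is exact.

Otherwise $h\le p/2$. Multiply all starts by $\gamma=1/(1-h/p)$, which delays each trailer by at most $2hT/p\le\delta$.

Consider trailers that are in process together after this change, and let $s^*$ be their latest original start. Each satisfies $\gamma s^*<\gamma s_i+\rho_i$, so $s^*+h<s_i+\rho_i$. If $jh$ is the multiple of $h$ in $(s^*,s^*+h]$, all of them were originally in process at time $jh-1$. They therefore use distinct doors and at most $Q$ workers. □

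### 7.2. Proof of Theorem 1

**The instance.** Measure time in *units* of $\Delta=w2^g$ time steps. Let

$$\varepsilon=2^{-g},\qquad N=4w+2g,\qquad\Lambda=150N+50.$$

Thus $\varepsilon$ units are $w$ steps, and $w\varepsilon\le1$ units are $w^2$ steps. Each trailer has its own loading door. The trailers are as follows.

| Trailers | Arrival | Nominal team | Time with that team | Deadline |
|---|---|---|---|---|
| Four ballast trailers | $0$ | 3 | $\Lambda$ | $\Lambda+1$ |
| One blocker | $0$ | 1 | $\Lambda$ | $\Lambda+1$ |
| Anchor $j$, $0\le j\le N$ | $150j$ | 2 | $50$ | $150j+51-\varepsilon$ |
| $N$ loose trailers | $50$ | 2 | $100+\text{extra}$ | $150N+1$ |
| Anchor filler $j$, $0\le j\le N$ | $150j+20$ | 1 | $10$ | $150j+31$ |
| Slot filler $j$, $1\le j\le N$ | $150j-55$ | 1 | $10$ | $150j-44$ |

The loose trailers are of four kinds:

- $g$ *tuning* trailers with extras $2^k\varepsilon$ for $k=0,\dots,g-1$;
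- one *partner* with extra $0$ for each tuning trailer;
- $w$ *long* trailers with extra $\varepsilon$;
- $3w$ *plain* trailers with extra $0$.

Each listed time arises from an integer one-worker time, because $\lfloor\rho/m^{0.8}\rceil$ takes every positive integer value. All one-worker times are at least 80 steps. Hence the times $\rho^{(m)}$ of any trailer with $m$ workers satisfy

$$\rho^{(1)}\ge1.7\rho^{(2)},\qquad\rho^{(2)}\ge1.3\rho^{(3)},\qquad\rho^{(3)}\ge0.7\rho^{(2)},\qquad\rho^{(3)}\ge0.4\rho^{(1)}.$$

Let $T$ be the last arrival time plus the sum of all one-worker times. Then $n$, $p$ and $T$ have the stated orders.

**Every schedule is late.** Suppose that a feasible schedule has all latenesses below $w\varepsilon\le1$. We show that the anchors and loose trailers must use their nominal teams.

Each ballast trailer needs three workers and runs throughout $[2,\Lambda)$. This leaves four workers there.

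Anchor $j$ lies in $[150j,150j+52]$, so it needs at least two workers. It lasts at least 35 units and therefore covers $W_j=[150j+20,150j+32]$. Anchor filler $j$ runs inside $W_j$.

Every interval of length at least 162 in $[0,\Lambda+2]$ contains some $W_j$. The blocker lasts at least $0.4\Lambda\ge162$, so it runs together with an anchor and a filler. It thus has one worker and runs throughout $[2,\Lambda)$. It follows that every anchor has exactly two workers, and that nobody is idle while an anchor filler runs.

A loose trailer with one worker would last at least 170 units and cover some $W_j$, which is impossible. So it has at least two workers and overlaps no anchor or other loose trailer.

It therefore lies in some *slot* $j$, the time between anchors $j-1$ and $j$, which is contained in $[150j-100,150j+2]$. As it lasts at least 70 units, it covers $[150j-55,150j-43]$, where slot filler $j$ runs. Hence it has exactly two workers.

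The anchors and loose trailers thus run one at a time, with anchor $N$ last. Their total duration is $\Lambda+(1-\varepsilon)+w\varepsilon$. Anchor $N$ is then at least $w\varepsilon$ late, a contradiction. So some trailer is at least $w^2>\delta$ steps late.

**On-time plans.** Let $J=\{g+1,\dots,g+4w\}$. For $\theta\in\{0,\dots,2^g-1\}$, a *$\theta$-line* is a binary vector built as follows.

- If bit $k$ of $\theta$ is one, tuning trailer $k$ takes slot $k+1$ and its partner takes slot $N-k$. Otherwise they exchange places.
- Each slot in $J$ receives a long or plain trailer. For now, a trailer may be used repeatedly.
- Anchor $j$ starts at $150j$ plus the extras of the tuning trailers in slots $1,\dots,j$.
- The trailer in slot $j$ starts when anchor $j-1$ ends.

All these teams have size two. Anchors use door 1 and loose trailers use door 2. Every interval is on time, and the door constraints hold. The load of the line is at most two, except that it is four on

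$$C_{j\theta}=[150j+\theta\varepsilon,\ 150j+(\theta+1)\varepsilon)$$

whenever slot $j\in J$ holds a long trailer.

Fix workforce cuts $\alpha^k\cdot x\le\beta_k$ for $k=1,\dots,K$, where $K<\Delta$. Let the vector $a$ start the ballast trailers at time 0 at doors 5–8, with three workers each.

Give each filler door 3 and the blocker door 4, with one worker each. Each of these trailers then has $\Delta+1$ on-time starts. For each such trailer and each cut, mark one of these starts with the largest coefficient.

Let $v^k$ select the starts marked for cut $k$. Since $K<\Delta$, we can let $v$ select for each trailer a start that is never marked. Then $v$ and $v^k$ have disjoint supports, and $\alpha^k\cdot v\le\alpha^k\cdot v^k$. Define

$$\varphi_k(y)=\alpha^k\cdot(a+v+y)-\beta_k .$$

It suffices to find a line $y$ without repeated trailers such that $\varphi_k(y)\le0$ for all $k$. Then $a+v+y$ is a plan of value zero in the relaxation.

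**A splitting inequality.** Let $y$ be a $\theta$-line and $y'$ a $\theta'$-line. Suppose that either $\theta<\theta'$, or $\theta=\theta'$ and $y'$ has no long trailer. We claim that

$$\varphi_k(y)+\varphi_k(y')\le0.\tag{3}$$

It is enough to write $y+y'+v+v^k=x'+x''$ with $x',x''$ binary and of load at most four. Then $a+x'$ and $a+x''$ satisfy (1d), and hence satisfy the cut. Adding these two inequalities and using $\alpha^k\cdot v\le\alpha^k\cdot v^k$ gives (3).

If $\theta=\theta'$, let $x'$ consist of $y$ and both copies of every filler. Let $x''$ consist of $y'$ and both copies of the blocker. No filler meets any $C_{j\theta}$, so both loads are at most four.

If $\theta<\theta'$, start from the same division. For each $j\in J$, move anchor $j$ of $y'$ to $x'$, and move both copies of anchor filler $j$ to $x''$.

What remains of $y'$ has no overlaps and is idle while the moved fillers run. Hence $x''$ has load at most four.

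A moved anchor starts at $150j+\theta'\varepsilon$, when $C_{j\theta}$ has already ended. While it runs, $y$ has load two and $x'$ has no filler in process. Hence $x'$ has load at most four. The two copies of anchor $j$ have different starts, so $x'$ is binary. This proves (3).

**Choosing the line.** Say that cut $k$ *threatens* $\theta$ if $\varphi_k$ is positive on some $\theta$-line. By (3), each cut threatens at most one $\theta$. Since $K<w2^g$, we can fix a $\theta$ threatened by fewer than $w$ cuts.

Consider one such cut $k$. Let $b_k$ be the maximum of $\varphi_k$ over $\theta$-lines without long trailers. For $j\in J$, let $u_{kj}\ge0$ be the largest coefficient of a long or plain trailer in slot $j$, minus the largest coefficient of a plain trailer there.

The slots are filled independently, so the maximum of $\varphi_k$ over all $\theta$-lines is $b_k+\sum_{j\in J}u_{kj}$. By (3), $2b_k+\sum_{j\in J}u_{kj}\le0$. Any $\theta$-line $y$ whose long trailers occupy the slots $O\subseteq J$ therefore satisfies

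$$\varphi_k(y)\le b_k+\sum_{j\in O}u_{kj}\le\sum_{j\in O}u_{kj}-\tfrac12\sum_{j\in J}u_{kj}.\tag{4}$$

Now maximize $\sum_j\lambda_j$ over $\lambda\in[0,1]^J$, subject to $\sum_ju_{kj}\lambda_j\le\frac12\sum_ju_{kj}$ for the threatening cuts. The point $\lambda\equiv\frac12$ has value $2w$. An optimal vertex has fewer than $w$ fractional coordinates, so at least $w$ of its coordinates equal one.

Let $O$ consist of $w$ of those coordinates. Put the $w$ long trailers in $O$ and the $3w$ plain trailers in $J\setminus O$, each once. By (4), every cut holds. This proves (a).

**Part (b).** Keep only the anchors and loose trailers, with $M=\{2\}$, $Q=2$ and two doors. Their total duration exceeds every deadline by at least $w\varepsilon$, so every schedule has a trailer more than $\delta$ steps late.

The intervals $C_{j\theta}$ are pairwise disjoint. If $|\mathcal T|<w2^g$, then for some $\theta$ fewer than $w$ of its $4w$ intervals contain a time $t-1$ with $t\in\mathcal T$. Put the long trailers in other slots of $J$. By Lemma 1, XDTS-W-LB has value zero. □

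### 7.3. Proof of Lemma 2

We use the following result (Barvinok 2017, Theorem 1.3): *a square complex matrix whose entries all lie within distance $1/2$ of $1$ has nonzero permanent.*

We also need a fact about symmetric polynomials. Write $\bar p_k(z)=\nu^{-1}\sum_az_a^k$.

**Lemma 3** *Let $P$ be a symmetric homogeneous polynomial of degree $d\ge1$ on $\mathbb C^\nu$, with $|P(z)|\le1$ for $\|z\|\le1$. If $\|c\|,\|s\|\le1$, then*

$$|P(s)-P(c)|\le(8d)^d\max_{1\le k\le d}|\bar p_k(s)-\bar p_k(c)|.$$

*Proof* Let $d'=\min\{d,\nu\}$. By Newton's identities, $P=G(\bar p_1,\dots,\bar p_{d'})$ for a polynomial $G$. We first bound $G$ at any $\omega\in\mathbb C^{d'}$ with $\|\omega\|\le2$.

Let $t=\lfloor\nu/d'\rfloor\ge\nu/(2d')$. Choose $d'$ complex numbers whose $k$th power sums are $\nu\omega_k/t$ for $k\le d'$. These power sums have modulus at most $4d$.

By induction in Newton's identities, the $k$th elementary symmetric function of the numbers has modulus at most $(4d)^k$. A monic polynomial with such coefficients has no root of modulus at least $8d$, because $\sum_{k=1}^{d'}2^{-k}<1$.

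Repeat each number $t$ times and pad with zeros. This gives $z\in\mathbb C^\nu$ with $\|z\|\le8d$ and $\bar p_k(z)=\omega_k$. By homogeneity, $|G(\omega)|\le(8d)^d$.

Cauchy's estimate now shows that $G$ is $(8d)^d$-Lipschitz on $\|\omega\|\le1$. □

*Proof of Lemma 2* Let $\bar D=D/\nu\in[0,1]$, and let $\mathbf 1$ be the all-ones vector.

**Step 1: an analytic estimate.** For $z,y\in\mathbb C^\nu$, define

$$Z(z,y)=\sum_\pi\exp\Big(\sum_iy_iz_{\pi(i)}\Big)=\operatorname{per}\big(e^{y_iz_a}\big)_{i,a},\qquad b_i(z,y)=\frac{\partial Z/\partial y_i}{Z}.$$

The vector $b(z,y)$ is symmetric in $z$. It does not change when a multiple of $\mathbf 1$ is added to $y$. For real arguments, it is a convex combination of the permutations of $z$.

Let $R>0$, $\|z\|\le R$ and $\|y\|\le1/(5R)$. Multiply the entries of row $i$ of the matrix by $1+\zeta z_a$, where $|\zeta|\le1/(5R)$. All entries stay within $1.2e^{0.2}-1<1/2$ of $1$. The new permanent is $Z+\zeta\,\partial Z/\partial y_i$, and by Barvinok's theorem it is nonzero for all such $\zeta$. Therefore

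$$Z\ne0\quad\text{and}\quad|b_i(z,y)|\le5R\qquad\text{for }\|z\|\le R,\ \|y\|\le1/(5R).\tag{5}$$

Taking $R=1$ and applying Cauchy's estimate gives

$$\|b(s,y)-b(s,y')\|\le50\|y-y'\|\qquad\text{for }\|y\|,\|y'\|\le1/10.\tag{6}$$

From now on let $R=8000H$, so that $\sigma=10RA$. Fix $\|y\|\le1/(5R)$ and expand $b_i(\cdot,y)=\sum_dP_d$ into homogeneous polynomials. Each $P_d$ is symmetric, with $P_0=0$ and $P_1=\bar p_1$. By (5) and Cauchy's estimate, $|P_d(z)|\le5R^{1-d}$ for $\|z\|\le1$.

For $2\le d\le H$, Lemma 3 and the hypothesis give

$$|P_d(s)-P_d(c)|\le5R^{1-d}(8d)^d\,d\bar D\le40d^2\,1000^{1-d}\bar D .$$

These bounds sum to less than $\bar D/4$. The terms with $d>H$ contribute at most $20R^{-H}\le2^{-H}/4$. Thus

$$\|b(s,y)-b(c,y)-\bar D\mathbf 1\|\le\beta:=\frac{\bar D+2^{-H}}4\qquad\text{for }\|y\|\le1/(5R).\tag{7}$$

**Step 2: the coupling.** Write $c_\pi=(c_{\pi(i)})_i$. Let $F_{c,\tau}$ be the density of $c_\pi+\tau\Gamma$, where $\pi$ is a uniform permutation and $\Gamma$ is an independent standard Gaussian vector.

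As a function of $x$, this density is proportional to $\exp(-\sum_ix_i^2/(2\tau^2))\,Z(c,x/\tau^2)$. It satisfies $\partial_\tau F=\tau\nabla^2F$. This is the continuity equation of the flow

$$\frac{dx}{d\tau}=-\tau\nabla\log F_{c,\tau}(x)=\frac{x-b(c,x/\tau^2)}{\tau}.\tag{8}$$

For $\tau\ge\sigma$, the vector field is smooth and globally Lipschitz in $x$, because the Jacobian of $b(c,\cdot)$ is a covariance matrix of bounded variables. The flow therefore carries these densities to one another, in either direction of $\tau$.

Let $V=2^{H+3}\sigma$. Using the same $\pi$ and $\Gamma$, set $X(V)=c_\pi+V\Gamma$ and $Y(V)=s_\pi+V\Gamma$. Run (8) backward to $\tau=\sigma$, with $c$ for $X$ and with $s$ for $Y$. Then $X(\sigma)$ and $Y(\sigma)$ have densities $F_{c,\sigma}$ and $F_{s,\sigma}$.

Equation (8) says that $d(x/\tau)/d\tau=-b/\tau^2$. Hence

$$Y(\tau)-X(\tau)=\frac\tau V(s_\pi-c_\pi)+\int_\tau^V\Big[b\big(s,Y(t)/t^2\big)-b\big(c,X(t)/t^2\big)\Big]\frac{\tau\,dt}{t^2}.\tag{9}$$

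The weights in (9) sum to one. So $Y(\tau)-X(\tau)$ has norm at most one, and its coordinates sum to $D$.

**Step 3: the gaps.** Suppose that $\|X(\sigma)\|\le1+\sigma A$. Integrating $d(X/\tau)/d\tau=-b/\tau^2$ gives $\|X(t)\|/t\le A+2/\sigma$ for all $t\ge\sigma$. Thus $X(t)$, $Y(t)$ and $X(t)+\bar D\mathbf 1$ have norm at most $2At$. After division by $t^2$, their norms are at most $2A/\sigma=1/(5R)$.

Let $\eta=Y-X-\bar D\mathbf 1$. Since $b(s,X/t^2)=b(s,(X+\bar D\mathbf 1)/t^2)$, inequalities (6) and (7) show that the bracket in (9) is within $\beta+50\|\eta(t)\|/t^2$ of $\bar D\mathbf 1$. Therefore

$$\|\eta(\tau)\|\le\beta+\frac{2\tau}V+50\tau\int_\tau^V\frac{\|\eta(t)\|}{t^4}\,dt .$$

Let $C$ be the maximum of $\|\eta(\tau)\|/(\beta+2\tau/V)$ over $[\sigma,V]$. Substituting in the integral gives $C\le1+50C/\sigma^2$, so $C\le2$. It follows that

$$\|\eta(\sigma)\|\le2\beta+4\sigma/V=\bar D/2+2^{-H}.$$

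Every coordinate of $Y(\sigma)-X(\sigma)$ is thus at least $-2^{-H}$.

**Step 4: the labels.** The law of $X(\sigma)$ is that of $(c_{\pi_1(i)}+\sigma\xi_{\pi_1(i)})_i$, with $\pi_1$ uniform and $\xi$ an independent standard Gaussian vector. Draw $(\pi_1,\xi)$ from its conditional law given this vector. Draw $(\pi_2,\xi')$ from $Y(\sigma)$ in the same way.

For the permutation $\pi_2\circ\pi_1^{-1}$, the gaps in the lemma are the coordinates of $Y(\sigma)-X(\sigma)$. Finally, $\|\xi\|\le A$ implies the assumption of Step 3. □

### 7.4. Proof of Theorem 2

Measure time in units of $h$. A trailer *crosses* the integer $j$ if it starts before $j$ and ends at or after $j$. It is *short* if it crosses no integer.

**Step 1: the data of a bucket.** Set the short trailers aside. This adds a nonnegative function to $e$ and leaves each $e(j^-)$ unchanged, so (2) still holds. The new value of $\mu_{j1}$ is at least the total duration of the short trailers in bucket $j$.

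For $j=0,\dots,B$, add $e(j^-)$ dummies of length zero at time $j$, where $e(0^-)=q$. Each is regarded as starting in bucket $j$ at offset 1, crossing $j$, and ending in bucket $j+1$ at offset 0. Call the dummies and the remaining trailers *jobs*.

Exactly $q$ jobs cross each $j$. So in each bucket $j=1,\dots,B$, the same number $\nu$ of jobs end and start. Let $c,s\in[0,1]^\nu$ be their end and start offsets. For $0<y<1$,

$$e(j-1+y)=|\{a:c_a\le y\}|-|\{a:s_a\le y\}|.$$

Integrating against $ky^{k-1}$ gives $\sum_a(s_a^k-c_a^k)=k\mu_{jk}$. By (2), Lemma 2 applies with $D=\mu_{j1}$. A bucket with $\nu=0$ has $D=0$, contains no short trailer, and is skipped.

**Step 2: forming $q$ chains.** Let $A=\sqrt{2\ln(4q(B+1))}$ and $\sigma=80000HA$. Give the $q$ jobs crossing 0 independent standard Gaussian labels.

Process the buckets in order. In bucket $j$, let $\xi$ be the labels of the jobs that end there. Using fresh randomness, draw $(\xi',\pi)$ from its conditional law given $\xi$ in Lemma 2. The jobs that start there receive the labels $\xi'$, and $\pi$ gives each ending job a successor.

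By induction, the labels of the $q$ jobs crossing each integer are independent standard Gaussians. Indeed, $\xi'$ is standard Gaussian, and it depends only on $\xi$ and the fresh randomness. It is therefore independent of the labels of the jobs that continue through the bucket.

There are at most $q(B+1)$ jobs. Each label exceeds $A$ in modulus with probability at most $2e^{-A^2/2}$. With probability at least $1/2$, none does. Fix such an outcome.

Shift a job that starts in bucket $j$ by $\sigma$ times its label, plus $j2^{-H}$. Every shift has modulus at most

$$S=\sigma A+1=O(\log^2(nB)).$$

A successor starts in a later bucket than its predecessor does. The second part of the shift therefore increases every gap by at least $2^{-H}$. The jobs now form $q$ chains with nonnegative gaps. The gaps created in any bucket sum to at least the duration of its short trailers.

**Step 3: assigning the short trailers.** Divide each short trailer among the chains in proportion to their gaps in its bucket. Let $\lambda_{iu}$ be the fraction of trailer $i$ given to chain $u$. No gap receives more work than its length.

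Number the short trailers in bucket order, and let $\ell=\lceil\log_2n\rceil+1$. For each chain $u$ and each dyadic block of indices, consider the sum of $\rho_i\lambda_{iu}$ over the block. Here $\rho_i<1$ is the duration of trailer $i$. Each variable occurs in at most $\ell$ such sums.

Suppose that $F>0$ variables are fractional. Freeze the integral variables. Hold fixed every sum with more than $2\ell$ fractional variables, and the equation $\sum_u\lambda_{iu}=1$ for every trailer that is still divided.

There are fewer than $F/2$ conditions of the first kind and at most $F/2$ of the second. We can therefore move along a line until another variable becomes integral.

Repeating this assigns each short trailer to one chain that has a gap in its bucket. Each block sum changes by at most $2\ell$. Any range of indices is a disjoint union of at most $2\ell$ blocks. So over any run of consecutive buckets, the short work assigned to a chain exceeds its gaps by at most $E=4\ell^2$.

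**Step 4: the schedule.** Give each chain its own team and door, and insert the short trailers into their gaps. Start a short trailer as soon as the preceding item ends. Start a job at the later of that time and its shifted start.

If a job is held up by $a$ beyond its shifted start, its successor is held up by

$$\max\{0,\ a+\text{inserted work}-\text{gap}\}.$$

By Step 3, no job is held up by more than $E$. A short trailer from bucket $j$ lies between two jobs that end and start in that bucket, so it starts in $[j-1-S,\ j+S+E]$.

Every trailer thus starts within $S+E+1$ of its planned start. Add $S+E+1$ to all starts, delete the dummies, restore the original time scale and round down. The schedule is feasible, and its delays lie between $0$ and

$$2h(S+E+1)=O(h\log^2(nB)).$$

For the second statement, let $\lambda=\log_2(2nT/\delta)$ and $h=\delta/(C\lambda^2)$ for a constant $C\ge1$. Then $\log_2(nB)\le3\lambda+\log_2C$, so the delays are at most $\delta$ when $C$ is large enough. The number of cuts is $B(H+1)=O(\lambda^3T/\delta)$. □

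### 7.5. Proof of Proposition 2

In both parts, all trailers arrive at time 0 and the plans give each trailer its own door. Unloading times are door-independent, and deadlines are too late to bind.

**Part (a).** Give each of the $q$ teams a *level*, initially zero. A *meeting* takes two teams at the same level, raises one by 1 and lowers the other by 1.

While all levels have modulus below $(q-1)/2$, two of them coincide. Each meeting raises the sum of squared levels by 2. So after some number $F\le q^3$ of meetings, a level has modulus at least $(q-1)/2$. Reversing all signs if necessary, we may assume that this level is positive.

Let $h=4$, and hold meeting $k$ at time $t_k=4qk+2$. Every team starts a trailer at time 0. At meeting $k$, the trailers of the two teams end. The raised team's next trailer is planned to start at $t_k-1$, and the lowered team's at $t_k+1$. The last trailers end at $4q(F+1)$. Take $T$ to be the total unloading time.

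In this plan, $e=-1$ on $[t_k-1,t_k)$, $e=1$ on $[t_k,t_k+1)$, and $e\ge0$ elsewhere. Both intervals lie inside one bucket, so the stated constraints hold.

Consider a repair with all delays below $q$. We show by induction that each trailer is delayed by at least the level of its team. This is clear for the first trailers.

Suppose that meeting $k$ involves level $l$. Each new trailer starts at some time $t\in[t_k-1,t_k+1+q)$. By then, the current trailers of all $q$ teams have started. The $q-2$ outside the meeting have not ended. The other two end no earlier than $t_k+l$, by the induction hypothesis.

Feasibility therefore forces $t\ge t_k+l$. The two new delays are at least $l+1$ and $l-1$, as claimed. So some delay is at least $(q-1)/2=(q-1)h/8$.

**Part (b).** Take four trailers of length $p$. For each $\theta=p+j(\delta+1)\le T-p$ with integer $j\ge0$, consider the plan in which two trailers end at $\theta+\delta+1$ and the other two start at $\theta$. There are at least $(T-2p)/(\delta+1)\ge T/(2\delta+2)$ such plans.

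After any delays in $[0,\delta]$, all four trailers are in process at time $\theta+\delta$. A $\delta$-accurate relaxation must therefore exclude every one of these plans.

The load of such a plan is four on $[\theta,\theta+\delta+1)$ and at most two elsewhere. The sum of two different plans is thus a binary vector of load at most six. Its intervals can be divided into six sequences without overlaps, and hence into two binary vectors of load at most three.

Both of these vectors satisfy every workforce cut, so no cut is violated by both plans. Each plan therefore needs its own cut. □
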